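# On the dependence of entropy central paths and generalized proximal point methods on the starting point in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The Kullback–Leibler central path and proximal point method for a strictly feasible semidefinite program with bounded feasible set are studied as the starting point approaches the boundary. It is proved that the proximal maps of all linear objectives extend continuously to the boundary if and only if the feasible set is a stable convex set, and that they are all Hölder continuous if and only if it is a polytope. The Lyapunov stable optimal solutions are then characterized. An optimal solution of maximal rank is Lyapunov stable if and only if, near it, the feasible set is a cylinder along the optimal face. Otherwise, starting points arbitrarily close to it produce limits arbitrarily close to the relative boundary of that face. For the max-cut relaxation with a nonconstant objective, this happens whenever the optimal solution is not unique.

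**Keywords** Generalized proximal point methods · Central path · Semidefinite programming · Stable convex sets · Lyapunov stability

## 1 Introduction

This paper asks whether the entropy central path of a semidefinite programming (SDP) problem is stable under small changes of its starting point. To fix the setting, let $S^n$ be the space of real symmetric $n\times n$ matrices, with $X\bullet Y=\operatorname{tr}XY$, and consider

$$(P)\qquad \min\{C\bullet X: X\in\mathcal F\},\qquad \mathcal F=\{X\in S^n:\mathcal AX=b,\ X\succeq0\},$$

where $\mathcal A:S^n\to\mathbb R^m$ is linear. Two conditions are in force in all our statements.

(**A1**) $\mathcal A$ is surjective and $\mathcal F^0=\{X\in\mathcal F:X\succ0\}$ is nonempty;

(**A2**) $\mathcal F$ is bounded.

By **A2**, the image of $\mathcal A^*$ contains a positive definite matrix, so the dual problem is strictly feasible for every $C$. We write $\mathcal F^*(C)$ for the optimal set of $(P)$.

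The Kullback–Leibler distance is $D(X,Y)=X\bullet\ln X-X\bullet\ln Y+\operatorname{tr}Y-\operatorname{tr}X$, and its *proximal map* is

$$T_C(Y)=\operatorname{argmin}\{C\bullet X+D(X,Y):X\in\mathcal F\}.\tag{1}$$

The central path starting at $X_0\in\mathcal F^0$ is $X(\mu)=T_{C/\mu}(X_0)$, $\mu>0$. The generalized proximal point method is $X_{k+1}=T_{C/\lambda_k}(X_k)$, where $\lambda_k>0$ and $\sum\lambda_k^{-1}=+\infty$. Building on Iusem et al. [9] and Doljansky and Teboulle [7], Ferreira, Oliveira and Silva [8, Theorems 3.1 and 3.3] proved that $X_{k+1}=X(\mu_k)$ with $\mu_k^{-1}=\sum_{j\le k}\lambda_j^{-1}$, and that both the path and the sequence converge to

$$\hat X(X_0)=\operatorname{argmin}\{D(X,X_0):X\in\mathcal F^*(C)\}.\tag{2}$$

In these results $X_0$ is fixed. A warm start, however, is typically close to the boundary of $\mathcal F$, where $D$ is singular.

Our first aim is to describe the dependence on $X_0$ for fixed $\mu$, or after a fixed number of iterations. Recall that a convex set is *stable* if its midpoint map $(X,X')\mapsto(X+X')/2$ is open. We prove the following trichotomy (Theorem 2.2).

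- If $\mathcal F$ is a polytope, every $T_C$ is Hölder continuous.
- If $\mathcal F$ is stable but not a polytope, every $T_C$ is uniformly continuous. For $C$ outside a hyperplane, its modulus of continuity is at least of order $1/\ln(1/\delta)$.
- If $\mathcal F$ is not stable, $T_C$ fails to be uniformly continuous on $\mathcal F^0$ for an open dense set of $C$.

Our second aim concerns the whole path. If $X_0$ is close to an optimal solution $X^*$, must the method stay close to $X^*$? In linear programming it must. The distance $D(X^*,X_k)$ is nonincreasing, as in Chen and Teboulle [4], and

$$X_0\to X^*\quad\Longrightarrow\quad D(X^*,X_0)\to0.\tag{3}$$

For SDP we give a necessary and sufficient condition, valid for every optimal solution (Theorem 3.1). If $X^*$ has maximal rank among the optimal solutions, the condition says that $\mathcal F$ is locally a cylinder along the optimal face. In that case we also determine which solutions of maximal rank can be approached by the limits $\hat X(X_0)$ as $X_0\to X^*$ (Theorem 3.2). In a $3\times3$ eigenvalue problem, every solution of maximal rank is the exact limit of sequences starting arbitrarily near any prescribed optimal solution.

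Two earlier lines of work are closest to ours. The failure of (3) for matrices is known, see Bauschke and Borwein [1] and [7]. Pauwels [12] proved that, for a continuous strictly convex Legendre kernel on a convex body, the analogue of (3) holds everywhere only if the body is a polytope. This rules out the usual proof of stability, but does not decide whether stability holds. On a disc, for instance, (3) fails, while our theorems show that all proximal maps are continuous and all optimal solutions are Lyapunov stable.

The second line starts with Weis and Knauf [15], who found discontinuities of the quantum maximum entropy point as a function of the right-hand side $b$. Weis [14] characterized them through the openness of the constraint map. They occur only where strict feasibility fails. Here $b$ is fixed, the problem is strictly feasible, and the reference point varies. For separable kernels, the boundary behavior of Bregman proximal methods is studied by Chen, Li and So [6] and Chen, Fan and So [5]. The matrix entropy is outside that class.

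The paper is arranged as follows. Subsect. 1.1 fixes notation and collects auxiliary facts. Sect. 2 treats the proximal maps, and Sect. 3 the stability of optimal solutions. Sect. 4 lists some open problems.

### 1.1 Notation and terminology

We use the Frobenius norm and write $S^n_+$ for the positive semidefinite cone. Relative interiors are denoted by $\operatorname{ri}$. The letter $c$ stands for positive constants, which may depend on $\mathcal F$ and on a fixed $C$ or $X^*$.

Put $h(X)=X\bullet\ln X-\operatorname{tr}X$. The logarithm of a singular matrix in $S^n_+$ is taken to be zero on its kernel. With this convention $D(X,Y)$ is given by the formula above when $\operatorname{Im}X\subseteq\operatorname{Im}Y$. Otherwise we set $D(X,Y)=+\infty$.

The smallest face of $\mathcal F$ containing $Y$ is

$$\mathcal F_Y=\{X\in\mathcal F:\operatorname{Im}X\subseteq\operatorname{Im}Y\},$$

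and $\operatorname{ri}\mathcal F_Y$ consists of the feasible $X$ with $\operatorname{Im}X=\operatorname{Im}Y$, see Ramana and Goldman [13]. In particular, $Y\in\mathcal F^*(H)$ implies $\mathcal F_Y\subseteq\mathcal F^*(H)$. Following Klee and Martin [10], we call the face map *lower semicontinuous at* $\bar Y$ if $\operatorname{dist}(X,\mathcal F_Y)\to0$ for each $X\in\mathcal F_{\bar Y}$ as $Y\to\bar Y$ in $\mathcal F$.

**Lemma 1.1** *The set $\mathcal F$ is stable if and only if $\{Y\in\mathcal F:\dim\mathcal F_Y\le j\}$ is closed for every $j$. In that case the face map is lower semicontinuous everywhere.*

*Proof* See Papadopoulou [11, Theorem 2.3]. The last assertion can also be seen directly. If $Y_k\to\bar Y$, the set $\{X:\operatorname{dist}(X,\mathcal F_{Y_k})\to0\}$ is convex and contains $\bar Y$. Openness of the midpoint map makes it a face, so it contains $\mathcal F_{\bar Y}$. □

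**Lemma 1.2** *An infinite semialgebraic set contains a smooth regular arc. A semialgebraic function $\theta\ge0$ with $\lim_{r\downarrow0}\theta(r)=0$ satisfies $\theta(r)=O(r^\alpha)$ for some $\alpha>0$.*

*Proof* See Bochnak et al. [2, Chap. 2]. □

**Lemma 1.3** *The function $D$ is lower semicontinuous on $S^n_+\times S^n_+$. For $X,X',Y,Z$ in a fixed bounded subset of $S^n_+$ and $0<\varepsilon\le1/2$:*

(i) $\|X-Y\|^2\le cD(X,Y)$;

(ii) *if $Y\succeq wZ$ with $w>0$, then* $D(X,Y)\le D(X,Z)+\ln(1/w)\operatorname{tr}X+\operatorname{tr}(Y-Z)$;

(iii) $|h(X)-h(X')|\le c\|X-X'\|^{1/2}$ *and* $\|\ln(Y+\varepsilon I)-\ln(Z+\varepsilon I)\|\le\|Y-Z\|/\varepsilon$;

(iv) $D(X',Y+\varepsilon I)\le D(X,Y)+c\varepsilon+c\|X'-X\|^{1/2}\ln(1/\varepsilon)$.

*Proof* See the Appendix. □

Finally, for $Y\succ0$ put $G_\varepsilon(Y)=\ln(Y+\varepsilon I)-\ln Y$. Since $y\ln(1+\varepsilon/y)\le\varepsilon$,

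$$G_\varepsilon(Y)\succeq0,\qquad G_\varepsilon(Y)\bullet Y\le n\varepsilon.\tag{4}$$

## 2 Central paths starting near the boundary

In this section we extend $T_C$ to $\mathcal F$, characterize the points where all these extensions are continuous, and prove the trichotomy.

Formula (1) defines a unique point whenever $Y\succ0$ or $Y\in\mathcal F$. By [8, Theorem 2.1], applied on $\operatorname{Im}Y$ with cost $C-\ln Y-I$, the point $X=T_C(Y)$ has the same image as $Y$. Its optimality condition says that $Z\mapsto(C+\ln X-\ln Y)\bullet Z$ is constant on the feasible matrices supported on $\operatorname{Im}Y$. Equivalently,

$$C\bullet Z+D(Z,Y)=C\bullet X+D(X,Y)+D(Z,X),\qquad Z\in\mathcal F.\tag{5}$$

Adding a linear function of $Z$ to both sides gives

$$T_{C'}(T_C(Y))=T_{C+C'}(Y).\tag{6}$$

Directly from (1) we also have

$$T_{\ln Y-\ln X}(Y)=X\qquad\text{for }Y\in\mathcal F,\ X\in\operatorname{ri}\mathcal F_Y.\tag{7}$$

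By compactness and uniqueness of the minimizer, $T_C(Y)$ is continuous in $C$.

**Lemma 2.1** *Let $\bar Y\in\mathcal F$ and $X=T_C(\bar Y)$.*

(i) *If $Y_k\to\bar Y$ and $X'_k\to X$ in $\mathcal F$, and $\limsup D(X'_k,Y_k)\le D(X,\bar Y)$, then $T_C(Y_k)\to X$.*

(ii) *If $X^0\in\mathcal F^0$, then $T_C((1-s)\bar Y+sX^0)\to X$ as $s\downarrow0$.*

*Proof* Compare $T_C(Y_k)$ with $X'_k$ in (1). By lower semicontinuity, every cluster point $Z$ of $T_C(Y_k)$ satisfies $C\bullet Z+D(Z,\bar Y)\le C\bullet X+D(X,\bar Y)$. Hence $Z=X$, which proves (i). For (ii), take $X'_k=X$ and use Lemma 1.3(ii) with $w=1-s$. □

The next lemma is our main tool. It shows that starting near $\bar Y$ is almost the same as starting at $\bar Y+\varepsilon I$ and adding a linear cost that is minimized near $\bar Y$. This cost may be arbitrarily large. The projection step in the proof is a Euclidean form of the argument of Brøndsted and Rockafellar [3].

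**Lemma 2.2** *Let $\bar Y\in\mathcal F$.*

(i) *Let $Y\in\mathcal F^0$ and $\|Y-\bar Y\|\le\rho^3$, with $0<\rho\le1/2$. There are $H\in S^n$ and $Y'\in\mathcal F^*(H)$ such that $\|Y'-\bar Y\|\le c\rho$ and*

$$|D(X,Y)-H\bullet(X-Y')-D(X,\bar Y+\rho^2I)|\le c\rho,\qquad X\in\mathcal F.\tag{8}$$

(ii) *Conversely, let $\operatorname{dist}(\bar Y,\mathcal F^*(H_k))\to0$. There are positive numbers $\varepsilon_k\to0$ such that $T_{s_kH_k}(\bar Y+\varepsilon_kI)\to\bar Y$ for every choice of $s_k\ge0$.*

*Proof* To prove (i), put $\varepsilon=\rho^2$ and $G=G_\varepsilon(Y)$. Let $Y'$ be the Euclidean projection of $Y-G$ onto $\mathcal F$, and set $H=G+Y'-Y$. Then $H\bullet(X-Y')\ge0$ on $\mathcal F$, so $Y'\in\mathcal F^*(H)$. Taking $X=Y$ and using (4), we get

$$\|Y'-Y\|^2+G\bullet Y'\le G\bullet Y\le n\rho^2.$$

Both terms on the left are nonnegative. Hence $\|Y'-\bar Y\|\le c\rho$ and

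$$G\bullet X=H\bullet(X-Y')+G\bullet Y'-(Y'-Y)\bullet(X-Y')=H\bullet(X-Y')+O(\rho).$$

On the other hand, Lemma 1.3(iii) gives

$$D(X,Y)-D(X,\bar Y+\varepsilon I)=X\bullet(\ln(\bar Y+\varepsilon I)-\ln Y)+\operatorname{tr}(Y-\bar Y)-n\varepsilon=G\bullet X+O(\rho).$$

Together these relations prove (8).

To prove (ii), choose $Y'_k\in\mathcal F^*(H_k)$ with $Y'_k\to\bar Y$. Put $\varepsilon_k=\|Y'_k-\bar Y\|+1/k$ and $W_k=\bar Y+\varepsilon_kI$. Since $Y'_k$ minimizes the linear term in (1),

$$D(T_{s_kH_k}(W_k),W_k)\le D(Y'_k,W_k).$$

The right side tends to zero by Lemma 1.3(iv), and Lemma 1.3(i) completes the proof. □

**Theorem 2.1** *For $\bar Y\in\mathcal F$ the following statements are equivalent:*

(i) *for every $C$, $T_C(Y)$ has a limit as $Y\to\bar Y$ in $\mathcal F^0$;*

(ii) *for every $C$, the map $T_C:\mathcal F\to\mathcal F$ is continuous at $\bar Y$;*

(iii) *the face map is lower semicontinuous at $\bar Y$.*

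*Proof* By Lemma 2.1(ii), the graph of $T_C$ on $\mathcal F$ lies in the closure of its graph on $\mathcal F^0$. So (i) implies (ii).

Assume (ii). By (7), each $X\in\operatorname{ri}\mathcal F_{\bar Y}$ equals $T_C(\bar Y)$ for some $C$. It is therefore the limit of $T_C(Y)\in\mathcal F_Y$ as $Y\to\bar Y$. Such points $X$ are dense in $\mathcal F_{\bar Y}$, so (iii) holds.

Assume (iii), fix $C$, and put $X=T_C(\bar Y)$. The function

$$\zeta(r)=\sup\{\operatorname{dist}(X,\mathcal F_{Y'}):Y'\in\mathcal F,\ \|Y'-\bar Y\|\le r\}$$

is semialgebraic and tends to zero with $r$. Hence $\zeta(r)=O(r^\alpha)$ for some $\alpha>0$. Given $Y\in\mathcal F^0$ with $\|Y-\bar Y\|\le\rho^3$, take $H$ and $Y'$ from Lemma 2.2(i). Choose $X'\in\mathcal F_{Y'}$ with $\|X'-X\|\le c\rho^\alpha$. Since $\mathcal F_{Y'}\subseteq\mathcal F^*(H)$, we have $H\bullet(X'-Y')=0$. By (8) and Lemma 1.3(iv),

$$D(X',Y)\le D(X,\bar Y)+c\rho+c\rho^{\alpha/2}\ln(1/\rho).$$

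Lemma 2.1(i) now yields (i). □

Define the modulus of continuity

$$\omega_C(\delta)=\sup\{\|T_C(Y_1)-T_C(Y_2)\|:Y_1,Y_2\in\mathcal F^0,\ \|Y_1-Y_2\|\le\delta\}.$$

By Lemma 2.1(ii), replacing $\mathcal F^0$ with $\mathcal F$ does not change it.

**Proposition 2.1** *If $\mathcal F$ is a polytope, there is $\alpha>0$ such that $\omega_C(\delta)=O(\delta^\alpha)$ for every $C$.*

*Proof* We do not assume that the feasible matrices commute. We may suppose $\dim\mathcal F\ge1$. Let $A_1,\dots,A_N$ be the vertices. For each facet, let $Q_j$ be the orthogonal projection onto the kernel of a point in its relative interior. The function $Q_j\bullet X$ vanishes on that facet and is positive on $\mathcal F^0$. Therefore

$$\mathcal F=\{X:\mathcal AX=b,\ Q_j\bullet X\ge0\text{ for all }j\}.\tag{9}$$

Let $a$ be the smallest positive number among the $Q_j\bullet A_i$. Put $M=\max_{\mathcal F}\operatorname{tr}X$ and $\gamma=a/(8M)\le1/8$.

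For $Y\in\mathcal F^0$ and $P_j=I-Q_j$ we have

$$Y\preceq2(Q_jYQ_j+P_jYP_j)\preceq2(Q_j\bullet Y)Q_j+2MP_j.$$

Operator monotonicity of the logarithm gives

$$D(A_i,Y)\ge-(Q_j\bullet A_i)\ln(Q_j\bullet Y)-c.\tag{10}$$

Now let $Y_1,Y_2\in\mathcal F^0$ satisfy $\|Y_1-Y_2\|\le\delta$, with $\delta$ small. Put $X_l=T_C(Y_l)$ and let $m_l$ be the corresponding minimum in (1). Number the points so that $m_1\le m_2$. Write $X_1=\sum w_iA_i$ as a convex combination, with the vertices numbered so that $w_1\ge1/N$. Using (5), the bound $m_1\le C\bullet Y_1$, and Lemma 1.3(ii) with $X_1\succeq w_iA_i$, we obtain, for $w_i>0$,

$$D(A_i,Y_1)\le D(A_i,X_1)+c\le M\ln(1/w_i)+c.\tag{11}$$

Consider an index with $w_i\ge\delta^\gamma$. By (10) and (11), $Q_j\bullet Y_1\ge\delta^{1/8}/c$ whenever $Q_j\bullet A_i>0$. For small $\delta$ it follows that $Q_j\bullet Y_2\ge\delta^{1/4}Q_j\bullet A_i$ for all $j$. By (9), the matrix $(Y_2-\delta^{1/4}A_i)/(1-\delta^{1/4})$ is feasible, so $A_i\preceq\delta^{-1/4}Y_2$. With $\varepsilon=\delta^{1/2}$, relation (4) and Lemma 1.3(iii) give

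$$A_i\bullet(\ln Y_1-\ln Y_2)\le A_i\bullet\big(\ln(Y_1+\varepsilon I)-\ln(Y_2+\varepsilon I)\big)+A_i\bullet G_\varepsilon(Y_2)\le c\delta^{1/4}.$$

Thus $D(A_i,Y_2)\le D(A_i,Y_1)+c\delta^{1/4}$ for these indices.

Form $X'$ from $X_1$ by moving all weights smaller than $\delta^\gamma$ to $A_1$. Then $\|X'-X_1\|\le c\delta^\gamma$. Every convex combination $X=\sum v_iA_i$ satisfies

$$D(X,Y)=h(X)-\sum v_ih(A_i)+\sum v_iD(A_i,Y).$$

The discarded terms $w_iD(A_i,Y_1)$ are nonnegative, and $D(A_1,Y_1)\le c$ by (11). Hence $D(X',Y_2)\le D(X_1,Y_1)+c\delta^{\gamma/2}$. By (5),

$$m_2+D(X',X_2)=C\bullet X'+D(X',Y_2)\le m_1+c\delta^{\gamma/2}.$$

As $m_1\le m_2$, Lemma 1.3(i) yields $\|X_1-X_2\|\le c\delta^{\gamma/4}$. □

**Proposition 2.2** *If $\mathcal F$ is not a polytope, there is a nonzero $B\in S^n$ such that $\liminf_{\delta\downarrow0}\omega_C(\delta)\ln(1/\delta)>0$ whenever $C\bullet B\ne0$.*

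*Proof* The extreme points of some fixed rank form an infinite semialgebraic set. Choose a smooth arc $Z(s)$ in it, defined for $s$ near $0$, with $B=Z'(0)\ne0$. Put $Z_0=Z(0)$ and let $Q$ be the projection onto its kernel. Since $\mathcal F_{Z_0}=\{Z_0\}$, we have $T_C(Z_0)=Z_0$.

Fix $X^0\in\mathcal F^0$. Put $Y=(1-\delta)Z_0+\delta X^0$ and $\eta=\delta\lambda_{\min}(X^0)$. Then $Y\succeq(1-\delta)(Z_0+\eta Q)$, and Lemma 1.3(ii) gives

$$D(Z(s),Y)\le g(s)+\ln(1/\eta)\,Q\bullet Z(s)+c\delta,\qquad g(s)=h(Z(s))-Z(s)\bullet\ln Z_0+\operatorname{tr}Z_0.$$

The smooth function $Q\bullet Z(s)$ is nonnegative and vanishes at $0$, so it is $O(s^2)$. Because the rank is constant, $h(Z(s))=\operatorname{tr}\chi(Z(s))$, where $\chi$ vanishes near zero and equals $x\ln x-x$ near the positive eigenvalues of $Z_0$. Hence $g$ is smooth and $g(0)=g'(0)=0$.

Put $\beta=C\bullet B$ and $L=\ln(1/\delta)$. For small $s$ and $\delta$, and some constant $c_0>0$, it follows that

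$$C\bullet T_C(Y)\le C\bullet Z(s)+D(Z(s),Y)\le C\bullet Z_0+\beta s+c_0(Ls^2+\delta).$$

The choice $s=-\beta/(2c_0L)$ gives

$$\|C\|\,\|T_C(Y)-T_C(Z_0)\|\ge\frac{\beta^2}{4c_0L}-c_0\delta.$$

Since $\|Y-Z_0\|\le c\delta$, the statement follows. □

**Theorem 2.2** *If $\mathcal F$ is stable, every $T_C$ is a homeomorphism of $\mathcal F$. If $\mathcal F$ is not stable, then $\inf_{\delta>0}\omega_C(\delta)>0$ for all $C$ in an open dense subset of $S^n$. The maps $T_C$ are all Hölder continuous if and only if $\mathcal F$ is a polytope.*

*Proof* If $\mathcal F$ is stable, $T_C$ is continuous by Lemma 1.1 and Theorem 2.1. By (6), its inverse is $T_{-C}$.

If $\mathcal F$ is not stable, Lemma 1.1 provides $Y_k\to\bar Y$ with $\dim\mathcal F_{Y_k}<\dim\mathcal F_{\bar Y}$. Along a subsequence, $\mathcal F_{Y_k}$ converges in the Hausdorff metric to a compact convex set $\mathcal L$ with $\dim\mathcal L<\dim\mathcal F_{\bar Y}$. Since $T_C(Y_k)\in\mathcal F_{Y_k}$, the map $T_C$ is discontinuous at $\bar Y$ whenever $T_C(\bar Y)\notin\mathcal L$. This condition on $C$ is open.

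To see that it is dense, let $X=T_C(\bar Y)$ and choose $X'\in\operatorname{ri}\mathcal F_{\bar Y}\setminus\mathcal L$ close to $X$. Then $C'=C+\ln X-\ln X'$ is close to $C$, and $T_{C'}(\bar Y)=X'$ by (6) and (7).

The last statement follows from Propositions 2.1 and 2.2. □

*Example 2.1* The set $\{X\succeq0:\operatorname{tr}X=1\}$ is stable, because $\dim\mathcal F_Y$ is an increasing function of the rank of $Y$.

The feasible set $\{X\succeq0:X_{ii}=1\text{ for all }i\}$ of the max-cut relaxation is not stable for $n\ge3$. Let $Y_s$ be the Gram matrix of the plane unit vectors at angles $s,-s,\pi/2,\dots,\pi/2$. For small $s>0$, the matrices $vv^T$ formed from these vectors span $S^2$, so $Y_s$ is an extreme point. The face of $Y_0$ is a segment. If $C$ is not constant on that segment, then for every $\mu>0$

$$T_{C/\mu}(Y_s)=Y_s\to Y_0\ne T_{C/\mu}(Y_0).$$

## 3 Stability of optimal solutions and generalized proximal point methods

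In this section $C$ is fixed and $\mathcal F^*=\mathcal F^*(C)$. We first characterize the optimal solutions near which the whole path remains, and then describe the limit (2) for starting points near a solution of maximal rank.

**Definition 3.1** A point $X^*\in\mathcal F^*$ is *Lyapunov stable* if $\sup_{t\ge0}\|T_{tC}(Y)-X^*\|\to0$ as $Y\to X^*$ in $\mathcal F^0$.

By (6), this says that proximal sequences starting near $X^*$ stay near $X^*$, uniformly in the parameters $\lambda_k$. The following criterion involves only linear optimization over $\mathcal F$.

**Theorem 3.1** *A point $X^*\in\mathcal F^*$ is Lyapunov stable if and only if $\lim_{r\downarrow0}\theta(r)=0$, where*

$$\theta(r)=\sup\{\operatorname{dist}(X^*,\mathcal F^*(H+tC)):\ t\ge0,\ H\in S^n,\ \operatorname{dist}(X^*,\mathcal F^*(H))\le r\}.$$

*Proof* Suppose $\theta(r)\to0$. As $\theta$ is semialgebraic, $\theta(r)=O(r^\alpha)$ for some $\alpha>0$. Let $Y\in\mathcal F^0$ satisfy $\|Y-X^*\|\le\rho^3$, and take $H$ from Lemma 2.2(i). Given $t\ge0$, put $X=T_{tC}(Y)$ and choose $Z\in\mathcal F^*(H+tC)$ with $\|Z-X^*\|\le c\rho^\alpha$. Comparing $X$ with $Z$ in (1) and using (8), we find

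$$(H+tC)\bullet(X-Z)+D(X,X^*+\rho^2I)\le D(Z,X^*+\rho^2I)+c\rho.$$

The first term is nonnegative. By Lemma 1.3(iv), the right side is at most $c\rho+c\rho^{\alpha/2}\ln(1/\rho)$, independently of $t$. Lemma 1.3(i) proves stability.

Conversely, suppose there are $\eta>0$, $H_k\in S^n$ and $t_k\ge0$ such that

$$\operatorname{dist}(X^*,\mathcal F^*(H_k))\to0,\qquad\operatorname{dist}(X^*,\mathcal F^*(H_k+t_kC))\ge2\eta.$$

Take $W_k=X^*+\varepsilon_kI$ as in Lemma 2.2(ii). The function $D(\cdot,W_k)$ is bounded on $\mathcal F$. So, for $s_k$ large enough, $T_{s_k(H_k+t_kC)}(W_k)$ is within $\eta$ of $\mathcal F^*(H_k+t_kC)$. The points $Y_k=T_{s_kH_k}(W_k)\in\mathcal F^0$ converge to $X^*$, whereas (6) gives $\|T_{s_kt_kC}(Y_k)-X^*\|\ge\eta$. □

Now let $X^*\in\operatorname{ri}\mathcal F^*$, that is, let $X^*$ have maximal rank among the optimal solutions. Let $V$ be the linear span of $\mathcal F^*-X^*$ and $\Pi$ the orthogonal projection onto $V$. Define

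$$\mathcal R=\{\lim\hat X(Y_k):Y_k\in\mathcal F^0,\ Y_k\to X^*\},\qquad\mathcal K=\{\lim\Pi H_k:\operatorname{dist}(X^*,\mathcal F^*(H_k))\to0\},$$

using all sequences for which the limits exist. The closed set $\mathcal R$ records where the method can end when it starts near $X^*$. The cone $\mathcal K\subseteq V$ records the components along the optimal face of inner normals at nearby points.

**Theorem 3.2** *Let $X^*\in\operatorname{ri}\mathcal F^*$. Then*

$$\mathcal R\cap\operatorname{ri}\mathcal F^*=\{T_K(X^*):K\in\mathcal K\}.\tag{12}$$

*Moreover, the following statements are equivalent:*

(i) *$X^*$ is Lyapunov stable;*

(ii) $\mathcal R=\{X^*\}$;

(iii) $\mathcal K=\{0\}$;

(iv) *$\mathcal F$ coincides with the cylinder $\mathcal F+V$ in a neighborhood of $X^*$.*

*If they fail, $\mathcal R$ contains a point of the relative boundary of $\mathcal F^*$.*

*Proof* We have $\mathcal F^*=\mathcal F_{X^*}$. By (5) and (7), the map $K\mapsto T_K(X^*)$ is a homeomorphism from $V$ onto $\operatorname{ri}\mathcal F^*$, with inverse $X\mapsto\Pi(\ln X^*-\ln X)$. For $Y\in\mathcal F^0$ put $K(Y)=\Pi(\ln X^*-\ln Y)$. Then

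$$D(Z,Y)=K(Y)\bullet Z+D(Z,X^*)+\text{constant},\qquad Z\in\mathcal F^*,\tag{13}$$

so (2) becomes $\hat X(Y)=T_{K(Y)}(X^*)$. To prove (12), it suffices to show that $\mathcal K$ is the set of finite cluster points of $K(Y)$ as $Y\to X^*$.

Let $\|Y-X^*\|\le\rho^3$ and take $H$ from Lemma 2.2(i). On $\mathcal F^*$ we have $D(Z,X^*+\rho^2I)=D(Z,X^*)+O(\rho^2)$. Comparing (8) with (13) gives $|(K(Y)-H)\bullet(Z-X^*)|\le c\rho$ for all $Z\in\mathcal F^*$. Since $X^*\in\operatorname{ri}\mathcal F^*$, we get $\|K(Y)-\Pi H\|\le c\rho$. Thus every cluster point belongs to $\mathcal K$.

Conversely, let $\Pi H_k\to K$ as in the definition of $\mathcal K$. By Lemma 2.2(ii), $Y_k=T_{H_k}(X^*+\varepsilon_kI)$ converges to $X^*$. Its optimality condition gives

$$K(Y_k)=\Pi H_k+\Pi(\ln X^*-\ln(X^*+\varepsilon_kI)).$$

The last term tends to zero, because the matrices in $V$ are supported on $\operatorname{Im}X^*$. This proves (12).

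Clearly (i) implies (ii), and (ii) implies (iii) by (12).

Assume (iii). There is $r>0$ such that $\Pi H=0$ whenever $\operatorname{dist}(X^*,\mathcal F^*(H))\le r$. Otherwise, rescaling so that $\|\Pi H_k\|=1$ would produce a nonzero element of $\mathcal K$. Let $Z\in\mathcal F+V$ satisfy $\|Z-X^*\|\le r$. Let $Y'$ be its Euclidean projection onto $\mathcal F$ and put $H=Y'-Z$. Then $Y'\in\mathcal F^*(H)$ and $\|Y'-X^*\|\le r$, so $H\perp V$. Consequently $Y'$ minimizes $H\bullet X$ on $\mathcal F+V$, and

$$0\le H\bullet(Z-Y')=-\|Z-Y'\|^2.$$

Hence $Z\in\mathcal F$, which proves (iv).

Assume (iv). Let $Y'\in\mathcal F^*(H)$ satisfy $\|Y'-X^*\|\le r$, with $r$ small. All small displacements of $Y'$ along $V$ are feasible, so $H\perp V$. Also $C\perp V$. If $t>0$ and $Z\in\mathcal F^*(H+tC)$, then

$$C\bullet Z\le C\bullet Y'\le C\bullet X^*+\|C\|r.$$

By compactness, the point $Z^*\in\mathcal F^*$ nearest to $Z$ satisfies $\|Z-Z^*\|\le\xi(r)$, where $\xi(r)\to0$ as $r\downarrow0$ and $\xi$ does not depend on $H$ or $t$. For small $r$, the point $Z+X^*-Z^*$ is feasible by (iv), and therefore belongs to $\mathcal F^*(H+tC)$. Hence $\theta(r)\le\max\{r,\xi(r)\}$, and Theorem 3.1 gives (i).

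Finally, if $0\ne K\in\mathcal K$, then $T_{sK}(X^*)\in\mathcal R$ for all $s\ge0$. Any cluster point as $s\to+\infty$ belongs to $\mathcal R$ and minimizes the nonconstant function $K\bullet X$ on $\mathcal F^*$. It therefore lies on the relative boundary. □

Condition (iv) holds if $\mathcal F$ is a polytope or if the optimal solution is unique. The next result shows how restrictive it is otherwise.

**Corollary 3.1** *Suppose that the restriction of $\det X$ to $\{X:\mathcal AX=b\}$ is an irreducible real polynomial, and that $\mathcal F^*$ is neither a point nor all of $\mathcal F$. Then no optimal solution of maximal rank is Lyapunov stable. The irreducibility hypothesis holds for the max-cut relaxation with $n\ge3$.*

*Proof* Denote the restriction by $p$. Suppose Theorem 3.2(iv) holds at $X^*$, and take $0\ne\Delta\in V$. The matrix $X^*$ is singular because $\mathcal F^*\ne\mathcal F$.

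If $X\in\mathcal F$ is singular and close to $X^*$, then $X\pm s\Delta\in\mathcal F$ for small $s$. Both matrices are singular, since their midpoint is. Hence $p$ and its directional derivative $\partial_\Delta p$ vanish on the relative boundary of $\mathcal F$ near $X^*$, a set of dimension $\dim\mathcal F-1$. The common zeros of coprime polynomials have codimension at least two, so $p$ divides $\partial_\Delta p$. Comparing degrees gives $\partial_\Delta p=0$. Thus $\det(X^0+s\Delta)$ is a nonzero constant for $X^0\in\mathcal F^0$, and $\mathcal F$ contains a line. This contradicts **A2**.

For matrices with unit diagonal, write $\det X=\det U-v^T\operatorname{adj}(U)v$, where $U$ is the leading block of order $n-1$ and $v$ is the off-diagonal part of the last column. The homogenization in $v$ is a quadratic form of rank $n\ge3$. So $\det X$ is irreducible over the field of rational functions of $U$. Its coefficients have no common factor, because the $i$th diagonal entry of $\operatorname{adj}(U)$ is nonzero and involves no variable of row $i$. Gauss's lemma completes the proof. □

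For example, the max-cut relaxation of the complete graph on $n\ge4$ vertices has $C=ee^T$, with $e=(1,\dots,1)^T$. Its optimal set has dimension $n(n-3)/2$, so its symmetric solution $(nI-ee^T)/(n-1)$ is not Lyapunov stable.

We next show that only very ill-conditioned starting points can cause instability.

**Proposition 3.1** *Let $X^*\in\mathcal F^*$. If $Y\in\mathcal F^0$ and $0<\delta=\|Y-X^*\|\le1/4$, then*

$$\sup_{t\ge0}\|T_{tC}(Y)-X^*\|^2\le c\sqrt\delta+c\,\delta^2\ln\left(1+\frac1{\lambda_{\min}(Y)}\right).$$

*Proof* Identity (5) gives $D(X^*,T_{tC}(Y))\le D(X^*,Y)$. With $\varepsilon=\sqrt\delta$, Lemma 1.3(ii) and (iii) give $D(X^*,Y)\le G_\varepsilon(Y)\bullet X^*+c\sqrt\delta$.

Let $\sigma$ be the smallest positive eigenvalue of $X^*$, and let $u_i$ be orthonormal eigenvectors of $Y$ with eigenvalues $y_i$. Then $u_i^TX^*u_i\le\|X^*u_i\|^2/\sigma\le2(y_i^2+\delta^2)/\sigma$. Therefore

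$$G_\varepsilon(Y)\bullet X^*\le\frac2\sigma\sum_i(y_i^2+\delta^2)\ln(1+\varepsilon/y_i)\le c\varepsilon+c\,\delta^2\ln(1+1/\lambda_{\min}(Y)).$$

The statement follows from Lemma 1.3(i). □

So the path stays near $X^*$ if $\delta\to0$ and $\delta^2\ln(1/\lambda_{\min}(Y))\to0$. The following example shows that boundedness of the latter quantity is not enough.

*Example 3.1* Let $\mathcal F=\{X\in S^3_+:\operatorname{tr}X=1\}$ and $C=\operatorname{diag}(0,0,1)$. Let $A,B\in S^2$ be any positive definite matrices of trace one, so that $A\oplus0$ and $B\oplus0$ are optimal. Write $\ln A-\ln B=vv^T+\kappa I$, with $v\in\mathbb R^2$ and $\kappa\in\mathbb R$. For $\eta>0$ put

$$u=\begin{pmatrix}\eta v\\1\end{pmatrix},\qquad N=(\ln A\oplus0)-\eta^{-2}uu^T,\qquad Y_\eta=\frac{e^N}{\operatorname{tr}e^N}.$$

The leading $2\times2$ block of $N$ is $\ln B+\kappa I$, so (2) gives $\hat X(Y_\eta)=B\oplus0$.

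Since $\eta^2N=-uu^T+O(\eta^2)$, the spectral projection $P$ for the two largest eigenvalues of $N$ differs from the projection onto $u^\perp$ by $O(\eta^2)$. Hence $Pu=O(\eta^2)$, $P=(I\oplus0)+O(\eta)$ and $PNP=(\ln A\oplus0)+O(\eta)$. The remaining eigenvalue is $-\eta^{-2}+O(1)$. Thus

$$Y_\eta=(A\oplus0)+O(\eta),\qquad\ln(1/\lambda_{\min}(Y_\eta))=\eta^{-2}+O(1),\qquad\hat X(Y_\eta)=B\oplus0.$$

The matrices $A\oplus0$ are dense in $\mathcal F^*$. So the method can start arbitrarily near any optimal solution and converge to any prescribed one of maximal rank, although every $T_{tC}$ is a homeomorphism of $\mathcal F$. A similar tilting of an eigenvector underlies the examples of Weis and Knauf [15].

*Remark 3.1* The point $Y_\eta$ is a natural warm start. It is the point with $\mu=\eta^2$ on the central path that starts at $(A\oplus1)/2$ for the perturbed cost $uu^T=C+O(\eta)$.

The example also applies to inexact iterations. Take a sequence $B_j$ that is dense in $\operatorname{ri}\mathcal F^*$. Run the method until it is within $2^{-j}\varepsilon$ of $B_j$. Then replace the iterate by a point within the same distance of $B_j$ whose limit is $B_{j+1}$, and continue. The perturbations have total norm $O(\varepsilon)$, and every optimal solution is a cluster point of the resulting sequence.

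## 4 Final remarks

We have characterized, under **A1** and **A2**, when the entropy central path depends continuously on its starting point up to the boundary, and when it stays near an optimal solution. The maps $T_C$ depend on the matrix representation of $\mathcal F$, but the criteria in Theorems 2.1, 2.2 and 3.1, and condition (iv) of Theorem 3.2, depend only on the convex set and the objective. Proposition 3.1 also supplies a safeguard. If $Y$ is within $\delta$ of $X^*$ and $X^0\in\mathcal F^0$ is fixed, the path starting at $(1-\delta)Y+\delta X^0$ stays uniformly near $X^*$ as $\delta\to0$.

Some questions remain open. For stable sets that are not polytopes, we have only a lower bound on the order of $\omega_C$. Formula (12) does not cover optimal solutions of lower rank. Finally, Sect. 3 relies on (6), which need not hold for nonlinear objectives, and we do not have a characterization of Lyapunov stability in that case.

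## Appendix

We prove Lemma 1.3. Lower semicontinuity follows from

$$D(X,Y)=\sup_{\varepsilon>0}\{h(X)-X\bullet\ln(Y+\varepsilon I)+\operatorname{tr}Y\}.\tag{14}$$

Let $(x_i,u_i)$ and $(y_j,v_j)$ be orthonormal eigenpairs of $X$ and $Y$, and put $p_{ij}=(u_i^Tv_j)^2$. For any real function $f$,

$$D(X,Y)=\sum_{i,j}p_{ij}\big(x_i\ln(x_i/y_j)-x_i+y_j\big),\qquad\|f(X)-f(Y)\|^2=\sum_{i,j}p_{ij}\big(f(x_i)-f(y_j)\big)^2,$$

where terms with $p_{ij}=0$ are omitted. Since $x\ln(x/y)-x+y\ge(x-y)^2/(2M)$ for $x,y\in[0,M]$, item (i) follows.

If $Y\succeq wZ$, operator monotonicity gives $\ln(Y+w\varepsilon I)\succeq(\ln w)I+\ln(Z+\varepsilon I)$. Substituting in (14) and letting $\varepsilon\downarrow0$ proves (ii).

The first inequality in (iii) holds because ordered eigenvalues are Lipschitz functions of the matrix, and $x\ln x-x$ is Hölder continuous of order $1/2$ on bounded intervals. The second follows from the formula above with $f(x)=\ln(x+\varepsilon)$.

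Finally, (ii) gives $D(X,Y+\varepsilon I)\le D(X,Y)+n\varepsilon$. Replacing $X$ by $X'$ changes the left side by at most $|h(X')-h(X)|+\|X'-X\|\,\|\ln(Y+\varepsilon I)\|$. Since $\|\ln(Y+\varepsilon I)\|\le c\ln(1/\varepsilon)$, item (iv) follows from (iii).
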